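# A short proof of the exceptional family alternative for generalized variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu and He used a degree theory for set-valued mappings to prove the following alternative: a variational inequality on a nonempty closed convex subset of $R^n$, whose mapping is upper semicontinuous with nonempty compact convex values, has a solution or an exceptional family of elements. We obtain their theorem, under the same assumptions, by applying Kakutani's fixed point theorem on a ball to one explicit mapping and taking a limit. The proof needs no degree, continuation principle, existence theorem for variational inequalities, or sum rule for normal cones.

**Keywords** Generalized variational inequality · Exceptional family of elements · Kakutani's fixed point theorem · Coercivity condition

## 1 Introduction

Let $K$ be a nonempty closed convex subset of $R^n$ and let $F:K\to 2^{R^n}$. A point $x\in K$ solves the generalized variational inequality VI($K,F$) if some $y\in F(x)$ satisfies

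$$\langle y,z-x\rangle\ge 0\quad\text{for all } z\in K. \tag{1.1}$$

Complementarity problems are the case in which $K$ is a cone.

On an unbounded set, (1.1) may have no solution, and exceptional families describe how this happens. They originate in the work of Smith [16] and of Isac, Bulavski and Kalashnikov [9] on complementarity problems. Han, Huang and Fang [6] treated variational inequalities with a continuous single-valued mapping. Liu and He [13, Theorem 3.1] extended the alternative between a solution and an exceptional family to upper semicontinuous mappings with nonempty compact convex values. A Hilbert space version for compact mappings is in [12]. Results of this kind are usually proved by topological degree [9,12,13], by a Leray–Schauder alternative [7,8], or by solving the problem on bounded parts of $K$ and extracting a multiplier (cf. [1,2,16]).

This note gives a simpler proof of the theorem of Liu and He. For each $r>0$, Kakutani's theorem solves the inclusion

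$$y\in F\Big(P_K\Big(\widehat x-\frac{r\,y}{1+\|y\|}\Big)\Big), \tag{1.2}$$

where $P_K$ is the projection onto $K$ and $\widehat x$ is a given point. The inequality that characterizes this projection is exactly the relation required of an exceptional family. As $r\to\infty$, the projected points either tend to infinity or accumulate at a solution.

The ingredients are classical. Turning a variational inequality into a fixed point problem by projection is standard [3,4], and so is passing to the limit in a Tikhonov regularization [4]. The projection is placed inside $F$ in Robinson's normal map [14]. Rescaling a mapping to make its range bounded is the idea of Schaefer [15]. Our contribution is the choice of the mapping in (1.2), which we have not found in the literature.

## 2 Preliminary results

The mapping $F$ is *upper semicontinuous* if $\{x\in K:F(x)\subset V\}$ is open in $K$ for every open set $V\subset R^n$. It follows at once that $F\circ p$ is upper semicontinuous for every continuous mapping $p$ with values in $K$.

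We write $B(x,r)$ for the closed Euclidean ball with centre $x$ and radius $r$. The normal cone at $x\in K$ is
$$N_K(x)=\{v\in R^n:\langle v,z-x\rangle\le 0\text{ for all }z\in K\}.$$
The projection $P_K:R^n\to K$ is continuous and satisfies

$$\langle P_K(w)-w,\;z-P_K(w)\rangle\ge 0\quad\text{for all } w\in R^n,\ z\in K. \tag{2.1}$$

We use two further textbook facts.

**Lemma 2.1** (Kakutani [10]) *Let $B$ be a nonempty compact convex subset of a Euclidean space, and let $T:B\to 2^B$ be upper semicontinuous with nonempty compact convex values. Then $y\in T(y)$ for some $y\in B$.*

**Lemma 2.2** (Compactness) *Let $F$ be upper semicontinuous with nonempty compact values, and let $C\subset K$ be compact. Then $\{(x,y):x\in C,\ y\in F(x)\}$ is compact. In particular, $F(C)$ is bounded.*

*Proof* Given a sequence $(x_k,y_k)$ in this set, we may assume that $x_k\to x\in C$. Upper semicontinuity gives $\operatorname{dist}(y_k,F(x))\to0$. Since $F(x)$ is compact, a subsequence of $(y_k)$ converges to a point of $F(x)$. □

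The following notion is that of [13, Definition 2.1].

**Definition 2.1** A family $\{x_r\}_{r>0}\subset K$ is *exceptional* for VI($K,F$) with respect to $\widehat x\in R^n$ if

(i) $\lim_{r\to\infty}\|x_r\|=\infty$;

(ii) whenever $r>\|P_K(\widehat x)\|$, we have $-y_r+\alpha_r(\widehat x-x_r)\in N_K(x_r)$ for some $y_r\in F(x_r)$ and $\alpha_r>0$.

Written out, the inclusion in (ii) is

$$\langle y_r+\alpha_r(x_r-\widehat x),\;z-x_r\rangle\ge0\quad\text{for all } z\in K. \tag{2.2}$$

## 3 Main results

**Theorem 3.1** (Liu and He [13]) *Let $K\subset R^n$ be nonempty, closed and convex, and let $F:K\to2^{R^n}$ be upper semicontinuous with nonempty compact convex values. Then VI($K,F$) has a solution, or it has an exceptional family with respect to every $\widehat x\in R^n$.*

*Proof* Fix $\widehat x\in R^n$. For $r>0$, the continuous mapping

$$p_r(y)=P_K\Big(\widehat x-\frac{r\,y}{1+\|y\|}\Big),\qquad y\in R^n,$$

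takes its values in the compact set $C_r=P_K(B(\widehat x,r))$. By Lemma 2.2, $F(C_r)$ lies in a closed ball $B$. Lemma 2.1, applied to $F\circ p_r:B\to2^B$, gives a point $y_r\in F(p_r(y_r))$. Put

$$x_r=p_r(y_r),\qquad \alpha_r=\frac{1+\|y_r\|}{r}>0 .$$

Then $y_r\in F(x_r)$ and $x_r=P_K(\widehat x-y_r/\alpha_r)$. Hence (2.1), multiplied by $\alpha_r$, is (2.2), and $\{x_r\}_{r>0}$ satisfies (ii).

If (i) holds too, the family is exceptional. Otherwise $(x_{r_k})$ is bounded for some sequence $r_k\to\infty$. By Lemma 2.2 we may assume that $(x_{r_k},y_{r_k})\to(x,y)$ with $x\in K$ and $y\in F(x)$. Then $\alpha_{r_k}\to0$, so (2.2) becomes (1.1) in the limit, and $x$ solves VI($K,F$). □

*Remark 3.1* We compare this proof with the three usual methods.

(a) The proof in [13] rests on the degree for $F+N_K$, which is constructed in [11] from approximate selections. It uses the existence, normalization and homotopy properties of that degree, and must then exclude both endpoints of the homotopy.

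(b) A Leray–Schauder theorem is already an alternative of the type to be proved. Deriving it from a fixed point theorem takes a retraction or cut-off and a case analysis. Its conclusion must then be converted into (ii).

(c) Truncation is the most elementary earlier method known to us. In the present setting, it first solves the problem on $K\cap B(0,r)$ by the set-valued Hartman–Stampacchia theorem. That theorem needs its own proof, for example by Kakutani's theorem on a product set or by approximation [5, Theorem 2.2]. The method then obtains $\alpha_r\ge0$ from the rule $N_{K\cap B(0,r)}=N_K+N_{B(0,r)}$, which rests on a separation argument and a constraint qualification. Finally it distinguishes the cases $\alpha_r=0$ and $\alpha_r>0$.

In the proof above, the fixed point step alone gives (ii). The multiplier comes from a formula that makes it positive, so there is nothing to extract or convert. The set-valued Hartman–Stampacchia theorem follows as a special case, since (i) is impossible when $K$ is compact.

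*Remark 3.2* A tool of the strength of Lemma 2.1 cannot be avoided, because the compact case of Theorem 3.1 already implies it. Indeed, take $K=B$ and $F(x)=x-T(x)$. If $x$ solves (1.1) with $y=x-v$ and $v\in T(x)$, then the choice $z=v$ gives $x=v$. When $F$ is single-valued, our proof needs only Brouwer's theorem.

*Remark 3.3* The family constructed in [13] has $\|x_r\|=r$ for $r>\|P_K(\widehat x)\|$. The theorem does not assert this, but one more variable recovers it.

Suppose that VI($K,F$) has no solution, and fix $\rho>\|P_K(\widehat x)\|$. For $r>0$, take $B$ as in the proof, put $p_0\equiv P_K(\widehat x)$, and apply Lemma 2.1 on $B\times[0,r]$ to

$$(y,s)\mapsto F(p_s(y))\times\big\{P_{[0,r]}\big(s+\rho-\|p_s(y)\|\big)\big\}.$$

Let $(y,s)$ be a fixed point and let $x=p_s(y)$. By (2.1) for the interval $[0,r]$,

$$(\|x\|-\rho)(t-s)\ge0\quad\text{for all } t\in[0,r].$$

This fails if $s=0$, since then $x=P_K(\widehat x)$. So $s>0$, and $x$, $y\in F(x)$ and $\alpha=(1+\|y\|)/s$ satisfy (2.2). Taking $t=0$ and $t=r$ shows that either $\|x\|=\rho$, or $\|x\|<\rho$ and $s=r$. If the second case occurred for every $r$, the limit argument in the proof would produce a solution. Hence $\|x\|=\rho$ for some $r$, and this point serves as $x_\rho$.

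For completeness we deduce the existence theorem of [13], using the computation given there. It assumes the following coercivity condition at a point $\widehat x\in R^n$, called ($C_2$) in [13].

($C$) There is $\rho>0$ such that each $x\in K$ with $\|x-\widehat x\|>\rho$ admits a point $z\in K$ with $\|z-\widehat x\|<\|x-\widehat x\|$ and $\langle y,z-x\rangle\le0$ for all $y\in F(x)$.

**Theorem 3.2** (Liu and He [13]) *Let $K$ and $F$ be as in Theorem 3.1, and suppose that ($C$) holds at $\widehat x$. Then no family is exceptional with respect to $\widehat x$, and VI($K,F$) is solvable.*

*Proof* Suppose that $\{x_r\}_{r>0}$ is exceptional. By (i), some $r>\|P_K(\widehat x)\|$ has $\|x_r-\widehat x\|>\rho$. Let $z$ be the point that ($C$) provides for $x_r$. By (2.2) and the Cauchy–Schwarz inequality,

$$0\le\langle y_r,z-x_r\rangle+\alpha_r\langle x_r-\widehat x,z-x_r\rangle\le\alpha_r\|x_r-\widehat x\|\big(\|z-\widehat x\|-\|x_r-\widehat x\|\big)<0,$$

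a contradiction. Theorem 3.1 now gives a solution. □
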